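# Dissipative Behavior Synthesis for Distributed Data-driven Predictive Control: A Corrected Existence Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Yan, Bao and Huang (arXiv:2303.00251, Theorem 12). It asserts that a rank condition and three linear matrix inequalities (LMIs) yield a dissipative controlled behavior that distributed controllers can implement while the disturbance stays free. Two counterexamples show that the statement is false as printed. Working in the same setting (a given data representation of a linear time-invariant plant, invertible network equations, one-step design) and with the same LMIs, we give a short proof of a corrected theorem. It requires a compatibility condition on the local predictors and a closed-loop rank condition. The first follows from an inclusion that the original argument asserts without proof. The second holds for non-anticipating plants with a free disturbance. Together they are necessary and sufficient for every solution of the LMIs, for every supply rate, to have the claimed properties.

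**Index Terms.** Behavioral systems theory, dissipativity, data-driven predictive control, distributed control.

## I. Introduction

A controllable linear time-invariant (LTI) system is described on a finite interval by the column span of a Hankel matrix of sufficiently exciting data [2], [3]. Predictive controllers can therefore be designed from measured trajectories alone. When several controllers act on one plant, a plant-wide specification must also be split into conditions that each of them can check. Dissipativity [4] suits this task because supply rates can be added.

Willems and Trentelman [5] studied the synthesis of dissipative behaviors and identified the role of the hidden behavior, which a controller cannot observe. Yan, Bao and Huang developed a set-theoretic theory of distributed implementation in [6] and a data-driven design in [1]. The main result of [1], its Theorem 12, reduces the existence of distributed controllers to LMIs. Its proof minimizes over the trajectories blocked by the network and takes a generalized Schur complement. It then applies, twice, a corollary of a spectral elimination result for quadratic behaviors. We know of no other proof and of no correction. All statements about [1] below concern the arXiv version; we have not examined the journal text.

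That theorem cannot be proved as printed. Its proof relies on a column-span inclusion that fails in general, and its rank condition does not keep the disturbance free after control. In this paper we keep the LMIs unchanged, identify the two conditions they need, and prove the corrected theorem directly. Dissipativity follows, with no added hypothesis, from evaluating one LMI at a vector with two equal blocks. Feasibility, under the first condition, follows from comparing the rows of two trajectories. The argument needs no minimization, Schur complement or eigendecomposition, and no lemma of [1].

The LMIs and the decomposition of the behavior are those of [1], where the use of a least-norm continuation as a feasible point is also implicit. The projection behind them is the one in subspace predictive control [7], [8].

Section II fixes the setting and the claim under study. Section III states the corrected theorem and the necessity of its hypotheses. Section IV contains the counterexamples, and Section V concludes. Proofs are collected in the Appendix.

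**Notation.** $A^\dagger$ is the Moore–Penrose inverse of $A$, and $A^\perp:=I-A^\dagger A$. Thus $A^\dagger A$ and $A^\perp$ are the orthogonal projectors onto the row space and the kernel of $A$, and $AA^\dagger A=A$. Vertical and block-diagonal stacking are written $\operatorname{col}$ and $\operatorname{diag}$. The index $j$ always runs over the controllers $1,\dots,N_c$.

## II. Preliminaries and Problem Formulation

### A. Finite-Length Behaviors

We use the setting of [1, Sec. V-A]. Fix an interval $[k-L^-,k]$, where $L^-$ exceeds the lags of the plant and the networks and the order of the supply rate. For a signal $w$, the vector $\hat w$ stacks its samples on this interval. Its *past* $\hat w_-$ omits the last sample.

The plant trajectories on the interval are the vectors $\hat w_p=F_pz$, where $F_p$ is a given data matrix and $z$ is arbitrary. Our proofs do not depend on how $F_p$ is assembled. The controller variables $w_c=\operatorname{col}\{w_c^j\}$ obey the network equations

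$$\widetilde\Pi_{ic}\hat w_c=\widetilde\Pi_{ip}\hat w_p,\qquad \widetilde\Pi_c\hat w_c=0 .$$

As in [1], $\operatorname{col}(\widetilde\Pi_{ic},\widetilde\Pi_c)$ is invertible. The admissible pairs are therefore

$$\hat w_p=F_pz,\qquad \hat w_c=F_cz,\qquad 
F_c:=\begin{bmatrix}\widetilde\Pi_{ic}\\ \widetilde\Pi_c\end{bmatrix}^{-1}\begin{bmatrix}\widetilde\Pi_{ip}F_p\\0\end{bmatrix}. \tag{1}$$

Controller $j$ manipulates a component $w_m^j$ of $w_c^j$, and we call $w_m^j(k)$ its *action*. A component $w_f$ of $w_p$, typically a disturbance, is required to stay free. We use the following row blocks:

- $F_c^j$, $F_{c-}^j$ and $F_{mk}^j$ are the rows of $F_c$ giving $\hat w_c^j$, its past and its action.
- $F_{c-}$ and $F_{mk}$ give the pasts and the actions of all controllers.
- $F_f$ and $F_{fk}$ are the rows of $F_p$ giving $\hat w_f$ and $w_f(k)$.

### B. Planned and Blocked Trajectories

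Put $G:=\operatorname{col}(F_{c-},F_{mk})$ and, following [1], define

$$F_{pc}:=F_pG^\dagger G,\quad F_h:=F_pG^\perp,\quad F_{cc}^j:=F_c^jG^\dagger G,\quad F_{cm}^j:=F_c^j(F_{c-}^j)^\dagger F_{c-}^j. \tag{2}$$

We call $\operatorname{col}\{F_{cc}^jz\}$ the *plan* of $z$. It is the least-norm prediction from all pasts and actions, so it depends only on $Gz$. The columns of $F_h$ span the *blocked* trajectories, which have zero controller past and zero action. The vector $F_{cm}^jz$ is the *local continuation*, which controller $j$ predicts from its own past alone.

### C. Dissipativity

The desired supply rate is a quadratic difference form $s_d(k)=\hat w_p^\top\widehat\Phi_d\hat w_p$. The storage $V(k)$ is the quadratic form of a symmetric matrix $\Psi$ in the latest $L^-$ samples of $w_p$. Let

$$\Delta:=\widehat\Phi_d-\operatorname{diag}(0,\Psi)+\operatorname{diag}(\Psi,0),$$

where each zero block has the size of one sample. The dissipation inequality $V(k)-V(k-1)\le s_d(k)$ then reads $\hat w_p^\top\Delta\hat w_p\ge0$.

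Controller $j$ is assigned a quadratic form $q^j(v)=v^\top\Phi_c^jv$. The plan of $z$ is *accepted* if $q^j(F_{cc}^jz)\ge0$ for every $j$. The controlled behavior consists of all plant trajectories that can result from accepted plans:

$$\mathfrak B_{pc}:=\{F_pz\mid q^j(F_{cc}^jz)\ge0\ \text{for all } j\}. \tag{3}$$

In [1] these trajectories are written $F_{pc}z_p+F_hz_h$, with the plan of $z_p$ accepted and $z_h$ arbitrary. The two descriptions agree: take $z=G^\dagger Gz_p+G^\perp z_h$ in one direction and $z_p=z_h=z$ in the other.

### D. Problem Formulation

The LMIs of [1], in the unknowns $\Psi$ and $\Phi_c^j$, are

$$\Psi\ge0, \tag{4a}$$

$$F_{cm}^{j\top}\Phi_c^jF_{cm}^j\ge0\quad\text{for all } j, \tag{4b}$$

$$\begin{bmatrix}F_{pc}^\top\Delta F_{pc}-\sum_jF_{cc}^{j\top}\Phi_c^jF_{cc}^j& F_{pc}^\top\Delta F_h\\ F_h^\top\Delta F_{pc}&F_h^\top\Delta F_h\end{bmatrix}\ge0. \tag{4c}$$

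Theorem 12 of [1] claims that (4), together with full row rank of $F_{fk}$, gives an implementable desired behavior. Problem 1 of [1], the discussion after the theorem and its proof spell this out as four requirements.

- **(R1) Dissipativity.** $V\ge0$, and $\hat w_p^\top\Delta\hat w_p\ge0$ on $\mathfrak B_{pc}$.
- **(R2) Local feasibility.** Every local past $F_{c-}^jz$ is the past of some $v\in\operatorname{colspan}F_c^j$ with $q^j(v)\ge0$.
- **(R3) Network feasibility.** Every past $F_{c-}z$ is the past of an accepted plan.
- **(R4) Freedom.** Every value of $\hat w_f$ occurs in $\mathfrak B_{pc}$.

Requirement (R3) is what gives recursive feasibility in a receding horizon.

**Problem 1.** Determine for which plants, networks and data the LMIs (4) imply (R1)–(R4).

## III. Distributed Control Design

### A. Preamble

The action in the local continuation defines a linear control law for each controller:

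$$w_m^j(k)=K^j\hat w_{c-}^j,\qquad K^j:=F_{mk}^j(F_{c-}^j)^\dagger. \tag{5}$$

By (1), connecting these laws to the plant through the networks produces the behavior

$$\mathfrak B_0:=F_p\ker M,\qquad M:=\operatorname{col}\{F_{mk}^j-K^jF_{c-}^j\}.$$

Our two conditions are rank tests on the data. Neither involves the supply rate or the unknowns of (4).

- **(A1) Compatibility.** $\operatorname{colspan}\operatorname{col}\{F_{cm}^j\}\subset\operatorname{colspan}\operatorname{col}\{F_{cc}^j\}$. In words, the local continuations of a common past form a plan.
- **(A2) Closed-loop rank.** $F_fM^\perp$ has full row rank.

### B. Existence of Desired Controlled Behavior

**Theorem 1.** *In the setting of Section II, let $\Psi$ and $\{\Phi_c^j\}$ satisfy (4).*

1. *(R1) and (R2) hold. If $F_{fk}G^\perp$ has full row rank, then every accepted plan is compatible with every value of $w_f(k)$.*
2. *If (A1) holds, then so does (R3), and $\mathfrak B_0\subset\mathfrak B_{pc}$.*
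3. *If (A1) and (A2) hold, then so does (R4). Moreover, the local laws (5) implement a dissipative behavior on $[k-L^-,k]$ in which $\hat w_f$ is free.*

*Proof.* See Appendix A. ∎

To compare (A1) with [1], let $F_{cm}:=F_cF_{c-}^\dagger F_{c-}$, and let $P$ be the permutation with $P\hat w_c=\operatorname{col}\{\hat w_c^j\}$. The proof in [1] asserts, without argument, that

$$\operatorname{colspan}(PF_{cm})\subset\operatorname{colspan}\operatorname{diag}\{F_{cm}^j\}. \tag{6}$$

For (A2), call the plant *non-anticipating* if, for every $z$ and every vector $a$, some $z'$ satisfies

$$F_{c-}z'=F_{c-}z,\qquad F_fz'=F_fz,\qquad F_{mk}z'=a. \tag{7}$$

This holds whenever the plant and the networks have a state-space description in which $w_m$ and $w_f$ are disjoint groups of inputs and $w_c$ is an output. One simply changes the last sample of $w_m$.

**Proposition 2.**

1. *Inclusion (6) implies (A1). In particular, (A1) holds if $N_c=1$.*
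2. *If the plant is non-anticipating and $\hat w_f$ is free in the uncontrolled plant, then (A2) holds.*
3. *If the plant is non-anticipating and each $\hat w_c^j\in\operatorname{colspan}F_c^j$ is determined by its own past and action, then (A1) holds.*

*Proof.* See Appendix B. ∎

Theorem 1 therefore yields (R1)–(R3) in every case where the step (6) of [1] is valid. For a non-anticipating plant with a free disturbance, it then yields (R4) as well.

### C. Necessity of the Conditions

Neither condition can be weakened if all solutions of (4) are to meet the requirements.

**Theorem 3.** *Fix the plant, networks and data of Section II.*

1. *If (A1) fails, then every supply rate for which (4) is solvable admits a solution that violates (R3).*
2. *If (A2) fails, then the zero supply rate admits a solution of (4) that violates (R4).*

*Consequently, (R1)–(R4) hold for all supply rates and all solutions of (4) if and only if (A1) and (A2) hold.*

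*Proof.* See Appendix C. ∎

**Remark 1.** Theorem 3 concerns what (4) certifies. When (A1) fails, a suitable controller may still exist. For example, one can add to (4) the LMI

$$F_{cm}^\top P^\top\operatorname{diag}\{\Phi_c^j\}PF_{cm}\ge0,$$

which [1] deduces from (6). The vector $PF_{cm}z$ is a plan with past $F_{c-}z$ (Appendix B), so every past then has a plan with $\sum_jq^j\ge0$. By inequality (8) of Appendix A, this suffices for dissipativity. The controllers must then enforce one coupled constraint in place of $N_c$ separate ones.

## IV. Numerical Examples

Both examples satisfy all hypotheses of [1, Theorem 12], yet neither plant has any dissipative sub-behavior with a free disturbance. The failure is therefore independent of how implementability is interpreted.

Each plant is a single controllable subsystem with lag and state cardinality one. The setting of [1, Sec. II-E] expressly allows several controllers on one subsystem. We take $w_c=w_p$, no controller network, $w_f=d$, $L^-=2$ and $\Psi=0$. Then $F_p$ is the mosaic Hankel matrix of depth three.

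In each example, a trajectory on $[k-2,k]$ has free coordinates $\xi=\Xi z$, and the data give $\Xi\Xi^\top=2I$. For any matrix $A$ we then have $(A\Xi)^\dagger=\tfrac12\Xi^\top A^\dagger$, and hence

$$\Xi(A\Xi)^\dagger A\Xi=A^\dagger A\,\Xi .$$

So a least-norm continuation sets to zero every coordinate of $\xi$ on which the given past does not depend.

**Example 1 (failure of compatibility).** Let

$$y(k)=u^1(k)+u^2(k)+3d(k-1),\qquad s_d=d^2-y^2-(u^1)^2-(u^2)^2 .$$

The controllers have variables $w_c^1=(y,u^1)$ and $w_c^2=(u^2,d)$, and actions $u^1(k)$ and $u^2(k)$. The vector $\xi$ consists of $d(k-3)$ and the nine samples of $u^1,u^2,d$ on $[k-2,k]$.

Take 13 experiments on $[1,4]$ in which the initial state $d(0)$ and the twelve input samples run through the standard basis of $\mathbb R^{13}$. The inputs are collectively persistently exciting of order four. Each of the intervals $[1,3]$ and $[2,4]$ selects ten distinct coordinates, so $\Xi\Xi^\top=2I$. Also $\operatorname{rank}F_{fk}=1$. Choose

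$$q^1=-y(k)^2-u^1(k)^2,\qquad q^2=-u^2(k)^2 .$$

The past of controller 1 does not depend on $d(k-1)$, $u^1(k)$ or $u^2(k)$. Its local continuation therefore has $y(k)=u^1(k)=0$. Likewise, that of controller 2 has $u^2(k)=0$. Thus (4b) holds.

In a blocked trajectory only $d(k)$ can be nonzero. The quadratic form of (4c) at $(z_p,z_h)$ is therefore the square of the entry $d(k)$ of $F_{pc}z_p+F_hz_h$. Thus (4c) holds.

However, by the Cauchy–Schwarz inequality, every plant trajectory satisfies

$$y(k)^2+u^1(k)^2+u^2(k)^2\ge\tfrac13\big(y(k)-u^1(k)-u^2(k)\big)^2=3d(k-1)^2 .$$

For $d\equiv1$ this gives $s_d\le-2$ at every step, whatever the controllers do. The dissipation inequality with $\Psi=0$ fails on every interval, and no nonnegative storage can satisfy it for all time.

This plant is non-anticipating, so (A2) holds. The faulty step is (6): the joint past predicts $y(k)=3d(k-1)$, whereas the past of controller 1 predicts $y(k)=0$. ∎

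**Example 2 (failure of the closed-loop rank).** Let

$$y(k-1)=u(k)+d(k),\qquad s_d=-d^2,$$

with one controller, $w_c=(y,u,d)$, and action $u(k)$. This plant anticipates $u$, which [1] permits because it assumes no causality. Both (6) and (A1) hold, since $N_c=1$. The vector $\xi$ consists of $y$ on $[k-3,k]$ and $d$ on $[k-2,k]$.

Take nine experiments on $[1,4]$ in which $y(0),\dots,y(4),d(1),\dots,d(4)$ run through the standard basis of $\mathbb R^9$. Then $(u,d)$ is collectively persistently exciting of order four, $\Xi\Xi^\top=2I$, and $\operatorname{rank}F_{fk}=1$.

Choose $q^1=-d(k)^2$. The local continuation has $d(k)=0$, so (4b) holds. The past and the action determine $d(k)$, so the matrix in (4c) is zero. Yet dissipativity with $\Psi=0$ forces $d(k)=0$, and $d\equiv1$ is incompatible with every nonnegative storage. ∎

## V. Conclusion

For the one-step design with invertible network equations, the LMIs of [1] always certify that accepted plans are dissipative. All their solutions, for all supply rates, also give network feasibility and a free disturbance exactly when (A1) and (A2) hold. In that case, explicit linear local laws implement a desired behavior. The multi-step design and the singular network equations of [1, Appendix I] are not treated here.

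## Appendix: Proof of Results

Since $AA^\dagger A=A$, the definitions (2) and (5) give the following rows, which we use throughout.

| Trajectory | Past | Action |
|---|---|---|
| $F_{cc}^jz$ | $F_{c-}^jz$ | $F_{mk}^jz$ |
| $F_{cm}^jz$ | $F_{c-}^jz$ | $K^jF_{c-}^jz$ |

### A. Proof of Theorem 1

*Part 1.* Evaluate (4c) at $\operatorname{col}(z,z)$. Since $F_{pc}+F_h=F_p$, we obtain

$$(F_pz)^\top\Delta\,(F_pz)\ \ge\ \sum_jq^j(F_{cc}^jz)\qquad\text{for all } z. \tag{8}$$

With (4a), this gives (R1). By (4b), $v=F_{cm}^jz$ gives (R2). Adding $G^\perp z_h$ to $z$ preserves the plan and adds $F_{fk}G^\perp z_h$ to $w_f(k)$, which proves the last assertion.

*Part 2.* Given $z$, use (A1) to choose $z'$ with $F_{cc}^jz'=F_{cm}^jz$ for all $j$. This plan is accepted by (4b) and has past $F_{c-}z$, which proves (R3). If $Mz=0$, its action is $F_{mk}z$, so $Gz'=Gz$. Then $z$ has the same accepted plan as $z'$, and $F_pz\in\mathfrak B_{pc}$.

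*Part 3.* By (A2), $F_f$ maps $\ker M$ onto the space of all $\hat w_f$. So $\hat w_f$ is free in $\mathfrak B_0$, which lies in $\mathfrak B_{pc}$ by Part 2 and is dissipative by Part 1. ∎

### B. Proof of Proposition 2

*Part 1.* Given $z$, put $z':=F_{c-}^\dagger F_{c-}z$. This vector lies in the row space of $G$, so its plan is $PF_cz'=PF_{cm}z$. The past of this plan is $F_{c-}z$.

By (6), there are vectors $z^j$ with $F_{cc}^jz'=F_{cm}^jz^j$. Comparing pasts gives $F_{c-}^jz^j=F_{c-}^jz$, and hence $F_{cm}^jz^j=F_{cm}^jz$. Thus $F_{cc}^jz'=F_{cm}^jz$ for all $j$, which is (A1). For $N_c=1$, the two sides of (6) coincide.

*Parts 2 and 3.* Given $z$, apply (7) with the actions $K^jF_{c-}^jz$. The resulting $z'$ lies in $\ker M$ and satisfies $F_fz'=F_fz$. Hence $F_f\ker M=\operatorname{colspan}F_f$, which proves Part 2.

The vectors $F_{cc}^jz'$ and $F_{cm}^jz$ lie in $\operatorname{colspan}F_c^j$ and have the same past and action. Under the hypothesis of Part 3 they are equal, which is (A1). ∎

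### C. Proof of Theorem 3

Define

$$D:=\operatorname{col}\{F_{cc}^j-F_{cm}^j\},\qquad r^j(v):=\|v-F_c^j(F_{c-}^j)^\dagger v_-\|^2 .$$

The table gives

$$r^j(F_{cm}^jz)=0,\qquad \sum_jr^j(F_{cc}^jz)=\|Dz\|^2,\qquad \ker D\subset\ker M. \tag{9}$$

For $t\ge0$, replacing each $q^j$ by $q^j-tr^j$ leaves (4a) and (4b) unchanged and adds $\operatorname{diag}(tD^\top D,0)$ to the matrix in (4c). It therefore maps solutions of (4) to solutions.

*Part 1.* If (A1) fails, the local continuations of some past $p=F_{c-}z_0$ do not form a plan. Hence no $z\in\ker D$ has $F_{c-}z=p$. In particular, $p\ne0$. Consider the subspace

$$S:=\{z\in\operatorname{colspan}G^\top\mid F_{c-}z\in\mathbb Rp\}.$$

Let $z\in S\cap\ker D$. Then $F_{c-}z=0$, since otherwise a multiple of $z$ would have past $p$. By (9), $Mz=0$, so $F_{mk}z=0$. Thus $Gz=0$, and $z=0$ because $z$ lies in the row space of $G$.

It follows that $\|Dz\|^2$ is positive definite on $S$. Starting from any solution of (4), we can therefore choose $t$ so large that

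$$\sum_j(q^j-tr^j)(F_{cc}^jz)<0\qquad\text{for all } z\in S\setminus\{0\}.$$

If $F_{c-}z=p$, then $z$ has the same plan as $G^\dagger Gz\in S\setminus\{0\}$. The modified solution thus accepts no plan with past $p$, and (R3) fails.

*Part 2.* For the zero supply rate, $\Psi=0$ and $q^j=0$ solve (4). Hence so do $\Psi=0$ and $q^j=-r^j$. By (9), the latter solution has $\mathfrak B_{pc}=F_p\ker D\subset\mathfrak B_0$. If (A2) fails, some $\hat w_f$ does not occur in $\mathfrak B_0$, so (R4) fails.

The final equivalence follows from these two parts and Theorem 1. ∎
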